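# A SHORT PROOF OF THE SUBDIFFERENTIAL CHARACTERIZATION OF CONVEX FUNCTIONS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Hosseini's theorem that a proper lower semicontinuous function on a finite dimensional Hadamard manifold is convex exactly when its Clarke–Rockafellar subdifferential is monotone. If the function is not convex, adding an explicit strictly convex function to it creates two distinct local minimizers, and monotonicity fails at this pair of points. No mean value theorem, variational principle or regularization is needed.

*Key words and phrases.* Hadamard manifolds, convex functions, monotone vector fields, proximal subdifferential.

*Mathematics Subject Classification:* 49J52, 47H05, 58C05.

## 1. INTRODUCTION

A differentiable function is convex precisely when its gradient is monotone. Poliquin [13] extended this criterion to lower semicontinuous functions on $\mathbb R^n$, and Correa, Jofré and Thibault [6, 7] extended it to Banach spaces; see also [5]. On manifolds, following work of Ferreira [9] on Dini derivatives and of Barani [3] on locally Lipschitz functions, Hosseini [10, Theorem 2.8] obtained the criterion for proper lower semicontinuous functions on finite dimensional Hadamard manifolds. Our aim is a short proof of her theorem.

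The proof in [10] first derives a version of Zagrodny's mean value theorem [16] from Ekeland's principle and a subdifferential sum rule. It then transfers monotonicity to the Moreau–Yosida approximations by proximal calculus, proves that they are convex, and passes to the limit. In linear spaces there are shorter routes, through mean value inequalities [1, 2] or through the barrier functions of Ivanov and Zlateva [11]. The last of these avoids mean value theorems. It establishes a Minty-type test and then represents the function as a supremum of affine functions, each by an argument with approximating sequences. Its final step does not carry over to manifolds, where $y\mapsto\langle\xi,\exp_x^{-1}y\rangle$ need not be convex.

The proof below omits all of these intermediate results. It minimizes one function over two compact sets and applies monotonicity once, to the two minimizers. No sequence of subgradients appears. Unlike the Banach space proofs, it relies on compactness of closed balls, which is available in the setting of [10].

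Two ingredients are borrowed. The first is Crouzeix's device of tilting a nonconvex function so that it fails to be quasiconvex [8]; see [1, Proposition 2.1] and [12]. We tilt by a distance function instead of a linear form. The second is to penalize departure from a segment, as in the mean value theorems of [16, 2, 10]. The closest earlier argument is that of Aussel, Corvellec and Lassonde [1, 2], where both ideas occur. Our contribution is to combine them so as to produce two exact local minimizers of a single strictly convex perturbation. We are not aware of an earlier proof along these lines.

In Sections 1 and 2, $M$ is a finite dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is $d$, and $d_p:=d(p,\cdot)$. We use only the following textbook facts; see [4, 15].

* **(H1)** Closed balls are compact and geodesics extend to $\mathbb R$. Any two points $x,y$ are joined by a unique geodesic segment $[x,y]$. It is minimizing, and $\exp_x^{-1}y$ is smooth in $(x,y)$.
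* **(H2)** The function $d_p$ is convex, and is smooth away from $p$. The function $d_p^2$ is smooth and strictly convex.

Here a function is (strictly) convex if it is so along every nonconstant geodesic. Throughout, $f:M\to(-\infty,+\infty]$ is lower semicontinuous and proper, meaning that $\operatorname{dom}f:=\{f<+\infty\}\neq\emptyset$. Both subdifferentials below are empty outside $\operatorname{dom}f$.

**Definition 1.1.** For $x\in\operatorname{dom}f$, the *proximal subdifferential* $\partial_Pf(x)$ consists of those $\xi\in T_xM$ for which there is $C\ge0$ with
$$f(\exp_xv)\ge f(x)+\langle\xi,v\rangle-C\|v\|^2\qquad\text{for all small }v\in T_xM.\tag{1.1}$$

Suppose that a real-valued function $h$ satisfies
$$h(\exp_xv)=h(x)+\langle\operatorname{grad}h(x),v\rangle+O(\|v\|^2)\qquad(v\to0),\tag{1.2}$$
as it does when it is smooth near $x$. Substituting (1.2) into $f(\exp_xv)-f(x)\ge h(x)-h(\exp_xv)$ shows that
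$$x\in\operatorname{dom}f\text{ is a local minimizer of }f+h\quad\Longrightarrow\quad-\operatorname{grad}h(x)\in\partial_Pf(x).\tag{1.3}$$

**Definition 1.2** ([14, 10]). Let $x\in\operatorname{dom}f$ and $F:=f\circ\exp_x$. The *upper subderivative* of $f$ at $x$ is
$$f^\uparrow(x;v):=\sup_{\delta>0}\ \limsup_{\substack{u\to0,\ F(u)\to F(0)\\ t\downarrow0}}\ \inf_{\|w-v\|<\delta}\frac{F(u+tw)-F(u)}{t},$$
where, as usual, $u=0$ is allowed. The *Clarke–Rockafellar subdifferential* is
$$\partial f(x):=\{\xi\in T_xM:\ \langle\xi,v\rangle\le f^\uparrow(x;v)\text{ for all }v\in T_xM\}.$$

The next lemma is standard in linear spaces. We prove it from the definitions, since $f\circ\exp_x$ need not be convex when $f$ is.

**Lemma 1.3.** *Let $x,y\in\operatorname{dom}f$.*

*(a) $\partial_Pf(x)\subset\partial f(x)$.*

*(b) If $f$ is convex and $\xi\in\partial f(x)$, then $\langle\xi,\exp_x^{-1}y\rangle\le f(y)-f(x)$.*

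*Proof.* (a) Let $\xi\in\partial_Pf(x)$. Taking $u=0$ in Definition 1.2 and using (1.1) gives $f^\uparrow(x;v)\ge\langle\xi,v\rangle-\delta\|\xi\|$ for every $v$ and every $\delta>0$.

(b) Put $v:=\exp_x^{-1}y$. Let $\sigma_u:[0,1]\to M$ be the geodesic from $\exp_xu$ to $y$, and let $G(u,t):=\exp_x^{-1}\sigma_u(t)$. Then $G$ is smooth, $G(u,0)=u$ and $G(0,t)=tv$. Hence $G(u,t)=u+tw(u,t)$, where
$$w(u,t):=\int_0^1(\partial_tG)(u,st)\,ds\longrightarrow v\qquad\text{as }(u,t)\to(0,0).$$
Convexity along $\sigma_u$ gives, for $u\in\operatorname{dom}F$ and $0<t<1$,
$$\frac{F(u+tw(u,t))-F(u)}{t}\le f(y)-F(u).$$
Therefore $\langle\xi,v\rangle\le f^\uparrow(x;v)\le f(y)-f(x)$. $\square$

## 2. TWO LOCAL MINIMIZERS AND CHARACTERIZATION OF CONVEX FUNCTIONS

We begin with the penalty function, which is the square of the excess in the triangle inequality.

**Lemma 2.1.** *For $a,b\in M$, let $\rho:=d_a+d_b-d(a,b)$. Then $\rho^2$ is convex, vanishes exactly on $[a,b]$, and satisfies (1.2) at every point.*

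*Proof.* The function $\rho$ is nonnegative and convex, so $\rho^2$ is convex. We have $\rho(z)=0$ exactly when the broken geodesic from $a$ through $z$ to $b$ is minimizing, that is, when $z\in[a,b]$. Away from $a$ and $b$, the function $\rho^2$ is smooth. At $a$ and $b$ it satisfies (1.2) with zero gradient, because $0\le\rho\le2\min\{d_a,d_b\}$. $\square$

**Proposition 2.2.** *If $f$ is not convex, there are a strictly convex function $h:M\to\mathbb R$ and two distinct local minimizers $x,y\in\operatorname{dom}f$ of $f+h$, at both of which $h$ satisfies (1.2).*

*Proof.* There are a unit speed geodesic $\gamma$ and points
$$a=\gamma(\alpha),\qquad c=\gamma(\tau),\qquad b=\gamma(\beta),\qquad\alpha<\tau<\beta,$$
such that $f(a)$ and $f(b)$ are finite and $f(c)$, possibly infinite, lies strictly above the corresponding chord. After reversing and shifting the parameter, we may assume that $f(a)\ge f(b)$ and $\alpha>0$. Set
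$$p:=\gamma(0),\qquad k:=\frac{f(a)-f(b)}{\beta-\alpha}\ge0.$$
Since $d_p(\gamma(t))=t$ for $t\ge0$, the function $f+kd_p$ has equal values at $a$ and $b$ and a larger value at $c$. So we can fix $\varepsilon>0$ such that $g:=f+kd_p+\varepsilon d_p^2$ satisfies
$$g(c)>m:=\max\{g(a),g(b)\}.$$

Let $\rho$ be as in Lemma 2.1. The compact set
$$Z:=\{z\in M:\ d_p(z)\in\{0,\tau,2\beta\}\}$$
meets $[a,b]$ only at $c$. Thus at each point of $Z$, either $g>m$ or $\rho>0$. The increasing open sets $\{g+n\rho^2>m\}$, $n\in\mathbb N$, therefore cover $Z$, and one of them contains it. Fix such an $n$ and put
$$h:=kd_p+\varepsilon d_p^2+n\rho^2.$$
By (H2) and Lemma 2.1, $h$ is strictly convex and satisfies (1.2) away from $p$. Moreover,
$$f+h>m\ \text{ on }Z,\qquad f+h\le m\ \text{ at }a\text{ and }b.$$

Let $x$ and $y$ minimize the lower semicontinuous function $f+h$ over the compact sets
$$\{0\le d_p\le\tau\}\ni a\qquad\text{and}\qquad\{\tau\le d_p\le2\beta\}\ni b,$$
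respectively. Both minimum values are at most $m$, so $x,y\in\operatorname{dom}f\setminus Z$. Hence
$$0<d_p(x)<\tau<d_p(y)<2\beta.$$
Thus $x$ and $y$ are distinct local minimizers of $f+h$ on $M$, and neither is $p$. $\square$

**Definition 2.3.** A set-valued vector field $A$ on $M$ is *monotone* if
$$\langle\xi,\exp_x^{-1}y\rangle+\langle\eta,\exp_y^{-1}x\rangle\le0\qquad\text{for all }x,y\in M,\ \xi\in A(x),\ \eta\in A(y).$$

We can now prove the main theorem. The equivalence of (i) and (ii) is [10, Theorem 2.8].

**Theorem 2.4.** *Let $M$ be a finite dimensional Hadamard manifold and let $f:M\to(-\infty,+\infty]$ be proper and lower semicontinuous. The following are equivalent:*

*(i) $f$ is convex;*

*(ii) $\partial f$ is monotone;*

*(iii) $\partial_Pf$ is monotone.*

*Proof.* (i)$\Rightarrow$(ii). Add the inequality of Lemma 1.3(b) to the one with $x$ and $y$ interchanged.

(ii)$\Rightarrow$(iii). This follows from Lemma 1.3(a).

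(iii)$\Rightarrow$(i). Suppose that $f$ is not convex, and take $h,x,y$ from Proposition 2.2. By (1.3),
$$\xi:=-\operatorname{grad}h(x)\in\partial_Pf(x),\qquad\eta:=-\operatorname{grad}h(y)\in\partial_Pf(y).$$
Strict convexity of $h$ along $[x,y]$ gives
$$\langle\xi,\exp_x^{-1}y\rangle>h(x)-h(y),\qquad\langle\eta,\exp_y^{-1}x\rangle>h(y)-h(x).$$
The sum of these inequalities contradicts (iii). $\square$

## 3. APPLICATIONS AND EXAMPLE

The proof of the main theorem is complete. This section gives two further uses of the penalty $\rho^2$ and an example.

The first use rests on the fact that curvature entered only through (H1) and (H2), which have local versions on every Riemannian manifold. Definitions 1.1 and 1.2 are local, so they make sense there. Call $A$ *monotone along geodesics* if
$$\langle\xi,\sigma'(0)\rangle\le\langle\eta,\sigma'(1)\rangle$$
for every geodesic $\sigma:[0,1]\to M$ and all $\xi\in A(\sigma(0))$, $\eta\in A(\sigma(1))$. On a Hadamard manifold this is Definition 2.3.

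**Theorem 3.1.** *Let $M$ be a connected finite dimensional Riemannian manifold without boundary, and let $f:M\to\mathbb R$ be real-valued and lower semicontinuous. Then $f$ is convex if and only if $\partial f$ is monotone along geodesics. The same holds for $\partial_Pf$.*

*Proof.* Fix $o\in M$. By Whitehead's theorem on convex neighborhoods (see [15]), every sufficiently small ball $U=B(o,R)$ has the following properties. Its closure is compact. Any $x,y\in U$ are joined by exactly one geodesic in $U$, which is the unique minimizing geodesic between them. Its initial velocity $\exp_x^{-1}y$ is smooth on $U\times U$.

The form $\operatorname{Hess}d_p^2(z)$ is continuous in $(p,z)$ and equals twice the metric at $(o,o)$. After shrinking $R$, it is positive definite for all $p,z\in U$. On $U\setminus\{p\}$, the form $\operatorname{Hess}d_p$ has $\operatorname{grad}d_p$ in its kernel and agrees with $(2d_p)^{-1}\operatorname{Hess}d_p^2$ on the orthogonal complement. It is therefore positive semidefinite. Along a unit speed geodesic in $U$ through $p$, the function $d_p$ has the form $|t-t_0|$. Thus (H2) holds in $U$.

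Suppose that $f$ is convex, and let $\sigma:[0,1]\to M$ be a geodesic, $\xi\in\partial f(\sigma(0))$ and $\eta\in\partial f(\sigma(1))$. The proof of Lemma 1.3(b), carried out in such a ball about $\sigma(0)$, gives for small $t>0$
$$t\langle\xi,\sigma'(0)\rangle\le f(\sigma(t))-f(\sigma(0))\le t\big(f(\sigma(1))-f(\sigma(0))\big).$$
Reversing $\sigma$ gives $f(\sigma(1))-f(\sigma(0))\le\langle\eta,\sigma'(1)\rangle$. So $\partial f$ is monotone along geodesics. This property passes from $\partial f$ to $\partial_Pf$, since the proof of Lemma 1.3(a) is unchanged.

Suppose that $f$ is not convex. A real-valued locally convex function on an interval is convex, so there is a point $o$ such that convexity fails on geodesic arcs in every neighborhood of $o$. Take $U=B(o,R)$ as above and $\delta:=R/10$. In the proof of Proposition 2.2, choose $a,c,b$ on an arc in $B(o,\delta)$ and take $\alpha=\delta$. Then $\beta<3\delta$, the geodesic extends to $[0,\beta]$ inside $B(o,2\delta)$, and $\{d_p\le2\beta\}$ is a compact subset of $B(o,8\delta)\subset U$. That proof and the proof of (iii)$\Rightarrow$(i) now apply inside $U$. They give a geodesic along which $\partial_Pf$ is not monotone. $\square$

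The approximate mean value theorem [10, Theorem 2.5] was not needed above. It too follows quickly, with proximal subgradients, when $\rho^2$ is used in Zagrodny's penalization scheme.

**Theorem 3.2.** *Let $M$ be a finite dimensional Hadamard manifold, let $f:M\to(-\infty,+\infty]$ be lower semicontinuous, and let $a\ne b$ belong to $\operatorname{dom}f$. Put $k:=(f(b)-f(a))/d(a,b)$, and suppose that $x\in[a,b]\setminus\{b\}$ minimizes $g:=f+kd_b$ over $[a,b]$. Then there are $x_n\to x$ and $\xi_n\in\partial_Pf(x_n)\subset\partial f(x_n)$ with*
$$\limsup_{n\to\infty}f(x_n)\le f(a)+k\,d(a,x),\qquad\liminf_{n\to\infty}\langle\xi_n,\exp_{x_n}^{-1}b\rangle\ge k\,d(x,b).$$

*Proof.* Let $K$ be a closed ball of positive radius about $x$ that omits $b$. Let $x_n$ minimize $g+d_x^2+n\rho^2$ over $K$. Then
$$g(x_n)+d(x,x_n)^2+n\rho(x_n)^2\le g(x)\le g(b)=f(b).\tag{3.1}$$
Since $g$ is bounded below on $K$, we have $\rho(x_n)\to0$. Any cluster point $z$ of $(x_n)$ therefore lies in $[a,b]$ and satisfies $g(z)+d(x,z)^2\le g(x)\le g(z)$. Hence $x_n\to x$, and (3.1) gives
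$$\limsup f(x_n)\le f(b)-k\,d(x,b)=f(a)+k\,d(a,x).$$

After discarding finitely many terms, $x_n$ is interior to $K$. By (1.3),
$$\xi_n:=-\operatorname{grad}(kd_b+d_x^2+n\rho^2)(x_n)\in\partial_Pf(x_n).$$
Convexity gives $\langle\operatorname{grad}\rho^2(x_n),\exp_{x_n}^{-1}b\rangle\le\rho(b)^2-\rho(x_n)^2\le0$. Consequently
$$\langle\xi_n,\exp_{x_n}^{-1}b\rangle\ge\big(k-2d(x,x_n)\big)\,d(x_n,b)\longrightarrow k\,d(x,b).\qquad\square$$

**Example 3.3.** The minimizers in Proposition 2.2 must be allowed to leave the chosen geodesic. On the Poincaré half plane $\{(u,v):v>0\}$, with metric $v^{-2}(du^2+dv^2)$, let
$$f(u,v):=-|u|-|\ln v|.$$
Along the geodesic $\gamma(t)=(0,e^t)$ we have $f(\gamma(t))=-|t|$, which is not convex. At any point $z$ of $\gamma$, the horizontal vector $w=(1,0)$ satisfies
$$f(\exp_z(\pm tw))=f(z)-|t|+O(t^2).$$
Adding (1.1) for $tw$ and $-tw$ then shows that $\partial_Pf(z)=\emptyset$. So $f$ has no proximal subgradient anywhere on $\gamma$, and by (1.3) both minimizers lie off $\gamma$.
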